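# A determinantal limit law for the gray pixels in a topology optimization problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the relaxed and discretized form of a tracking problem for the Poisson equation with a source in $\{0,1\}$, in dimension two or three. We study its gray pixels, the cells where the optimal control lies strictly between 0 and 1. Suppose that the volume coefficient is nonzero, the target is bounded, and zero is a regular value of the topological derivative at the optimum. Perturb the target by a nondegenerate random function whose amplitude tends to zero more slowly than the consistency error. For every consistent local discretization, the set of gray pixels then converges in law to a finite determinantal point process on the optimal interface. The probability that the discrete optimum is exactly binary tends to the reciprocal of the Fredholm determinant of the normalized shape Hessian. Without these assumptions on the data, we identify the limit for almost every target: it is the union of a deterministic closed set and a determinantal process. For the five-point scheme on the square and suitable Gaussian perturbations, the number of gray pixels also converges in the regular case.

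*Keywords:* topology optimization, topological derivative, bang-bang control, determinantal point process, weak continuity of minors

*MSC:* 49Q10, 49M25, 49K40, 60G55

## 1. Introduction

Consider a bounded Lipschitz domain $D\subset\mathbb R^d$, $d\in\{2,3\}$, and denote by $E$ the negative Dirichlet Laplacian. Given a target $b\in L^2(D)$ and $\nu\in\mathbb R$, we look for a subset of $D$ whose characteristic function $u$ minimizes

$$j(u)=\frac12\int_D(E^{-1}u-b)^2\,dx+\nu\int_D u\,dx. \tag{1}$$

Amstutz [1] expressed the optimality conditions of this problem as

$$u|g|+\min(0,g)=0,\qquad g=\nu+E^{-1}(E^{-1}u-b), \tag{2}$$

where $g$ is the topological derivative. He solved a discrete version of (2) by a regularized semismooth Newton method.

Equation (2) forces $u\in\{0,1\}$ only where $g\ne0$. As noted in [1, Section 5], the topological argument behind it has no counterpart on a grid. When the regularization is removed, the discrete solutions converge to the minimizer over controls with values in $[0,1]$, and this minimizer may contain gray pixels. If it contains none, it is the best of all binary designs on that grid. It is therefore natural to ask how often this happens, how many gray pixels there are, and where they lie.

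Let us recall what is known. Error estimates for bang-bang problems [7] confine the gray pixels to a layer around the optimal interface, but the number of cells in this layer is unbounded under refinement. The discrete binary problem is difficult for general mixed-integer solvers [18], and it is usually approximated by rounding [15]. Integrality gaps have been analyzed for integer programs with independent random coefficients [5, 9], a structure which is absent here. In statistics, the *mean* dimension of an active face is related to the divergence of an estimator [16]; see [17] for a problem posed off the grid. We are not aware of a previous limit law for the gray pixels themselves.

Our answer is simplest in the regular case, where $\nu\neq0$, $b$ is bounded and $\nabla g\ne0$ on $\Gamma=[g=0]$. Let $K(x,x')$ be the kernel of $E^{-2}$, acting on $L^2(\Gamma,\mu)$ with $d\mu=d\mathcal H^{d-1}/|\nabla g|$. Then $I+K$ is the normalized shape Hessian. It is also the operator inverted on $\Gamma$ by Newton's method for bang-bang control [21]. We perturb $b$ by a random function with independent, absolutely continuous coordinates, whose amplitude vanishes but dominates the consistency error. We prove that the gray set converges in law to a finite random subset $S$ of $\Gamma$, whose configurations of $m$ points have the distribution

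$$\frac{\det\big(K(x_i,x_j)\big)_{i,j\le m}}{m!\,\det(I+K)}\,d\mu(x_1)\cdots d\mu(x_m). \tag{3}$$

In particular,

$$\mathbb P(\text{the discrete optimum is binary})\longrightarrow\frac1{\det(I+K)}>0. \tag{4}$$

The limit depends neither on the meshes nor on the distribution of the perturbation. A more general determinantal description holds for every $\nu$ and almost every target, with no assumption on $g$.

The reason is the following. The derivative of the discrete optimal state with respect to the target is the orthogonal projection onto the span of the discrete Green functions of the gray pixels. These derivatives oscillate as the mesh is refined. However, minors of Jacobian matrices are weakly continuous [3], so their averages are the minors of the derivative of the continuous problem. We show that these identities, together with the locality of the Laplacian, determine the whole limit law.

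Several related ideas should be credited. Random matrices whose minors commute with expectation are called determinant preserving in [8]. The link between exterior algebra and determinantal processes is developed in [12]. Bases of linear programs with a random right-hand side are used in [10] to sample finite determinantal processes. Lattice points near a prescribed random curve obey Poisson laws under suitable assumptions [14, 20]; here the curve reacts to the pixels, and no counting of lattice points is needed.

The results are stated in Section 2, and some classical tools are collected in Section 3. Section 4 contains the analysis in function spaces. We pass to the limit in the discrete problems in Section 5 and count the pixels of the five-point scheme in Section 6. Section 7 gives an example.

## 2. Optimality conditions and statement of the results

Set $H=L^2(D)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. By elliptic regularity, $E^{-1}$ maps $H$ continuously into $C^{0,\alpha}(\bar D)$ for some $\alpha\in(0,1)$. The Green function $a_x\in H$ is defined by $\langle a_x,v\rangle=(E^{-1}v)(x)$. It satisfies

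$$-\Delta a_x=\delta_x\quad(x\in D),\qquad a_x=0\quad(x\in\partial D),\qquad \|a_x-a_{x'}\|\le C|x-x'|^\alpha,$$

and $E^{-1}u=\int_Du(x)a_x\,dx$.

Fix $\nu$. The cost (1) has a unique minimizer $u(b)$ in $L^2(D,[0,1])$, characterized in this set by (2). We denote its state by $y(b)$ and its topological derivative by $g_b$. The variational inequalities for two targets give

$$\|y(b)-y(b')\|^2\le\langle b-b',y(b)-y(b')\rangle.$$

Thus $y:H\to H$ is 1-Lipschitz.

**Definition 1.** *A discretization consists, for each $h$ in a sequence tending to zero, of a finite set $X_h\subset D$, disjoint cells $T_x\subset D$ of positive measure with $x\in T_x$, and linearly independent vectors $a_x^h\in H$, $x\in X_h$. Put $a^h(z)=a^h_x$ on $T_x$ and $a^h(z)=0$ outside the cells. We require:*

- *Consistency: $\eta_h:=\sup_{z\in D}\|a^h(z)-a_z\|\to0$.*
- *Locality: for every $\varphi\in C_c^\infty(D)$ and every neighborhood $V$ of its support, there are $v_h\to-\Delta\varphi$ in $H$ such that $\langle a_x^h,v_h\rangle=0$ for all $x\in X_h\setminus V$ and small $h$.*

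Piecewise constant controls with an exact state equation satisfy this definition on arbitrary partitions of diameter at most $h$. One takes for $a^h_x$ the mean of $a_z$ over $T_x$, and $v_h=-\Delta\varphi$. The five-point scheme used in [1] is treated in Section 6.

The discrete optimal control $u_h(b)$ is the minimizer of

$$\frac12\Big\|\sum_{x\in X_h}|T_x|u_xa_x^h-b\Big\|^2+\nu\sum_{x\in X_h}|T_x|u_x,\qquad u\in[0,1]^{X_h}.$$

Its state is $y_h(b)=\sum_x|T_x|u_h(b)_x\,a^h_x$, and its gray set is

$$S_h(b)=\{x\in X_h:\ 0<u_h(b)_x<1\}.$$

**Definition 2.** *A random element $\xi$ of $H$ is admissible if its coordinates in some orthonormal basis are independent and have densities.*

Every nondegenerate Gaussian element is admissible, however smooth its realizations are.

Let $\mathcal G$ be the set of targets at which $y$ is Gâteaux differentiable. Every admissible element belongs to $\mathcal G$ almost surely (see Section 3). For $b\in\mathcal G$ we put

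$$P_b=Dy(b),\qquad R_b(x,x')=\langle(I-P_b)a_x,a_{x'}\rangle,\qquad C_b=\{x\in D:R_b(x,x)=0\}.$$

For real $f\in C_c^\infty(D)$ we define a bounded operator $M_f$ on $H$ through its adjoint,

$$M_f^*v=-\Delta(fE^{-1}v).$$

Unless otherwise stated, closed subsets of $D$ carry the Fell topology, recalled in Section 3.

**Theorem 3.** *Let $b\in\mathcal G$. Then $P_b$ is self-adjoint, $0\le P_b\le I$, and the formula*

$$\int f\,d\rho_b=\operatorname{tr}(M_fP_b),\qquad f\in C_c^\infty(D\setminus C_b),$$

*defines a positive Radon measure on $D\setminus C_b$. There is a determinantal process $\Xi_b$ on this open set with reference measure $\rho_b$ and kernel*

$$k_b(x,x')=\frac{R_b(x,x')}{\sqrt{R_b(x,x)R_b(x',x')}}.$$

*Denote by $\mathcal L_b$ the law of $C_b\cup\Xi_b$. For every discretization and every admissible $\xi$, the following statements hold.*

1. *If $\sigma_h>0$, $\sigma_h\to0$ and $\eta_h^{1/2}/\sigma_h\to0$, then $S_h(b+\sigma_h\xi)$ converges in law to $\mathcal L_b$.*
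2. *If in addition $\nu\ne0$, this convergence holds for the Hausdorff topology, with $\emptyset$ an isolated point, and*
$$\mathbb P\big(S_h(b+\sigma_h\xi)=\emptyset\big)\to\det(I-P_b).$$
*The determinant is understood as zero if $P_b$ is not of trace class.*
3. *The pair $(\xi,S_h(\xi))$ converges in law to a pair $(\xi,S)$ such that the conditional law of $S$ given $\xi$ is $\mathcal L_\xi$.*

In the third statement the target is drawn once and does not depend on the mesh. This leads to a statement about individual targets.

**Corollary 4.** *For every discretization and every admissible $\xi$, there is a deterministic subsequence $(h_i)$ such that, for almost every value $b$ of $\xi$, the empirical distribution of $S_{h_1}(b),\dots,S_{h_n}(b)$ converges weakly to $\mathcal L_b$ as $n\to\infty$.*

**Definition 5.** *A target $b$ is regular if $\nu\neq0$, $b\in L^\infty(D)$, and $\nabla g_b\ne0$ on $\Gamma=[g_b=0]$.*

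For such a target, $g_b\in C^{1,\alpha}_{\rm loc}(D)$ and $\Gamma$ is a compact hypersurface in $D$. We set $\mu=\mathcal H^{d-1}|_\Gamma/|\nabla g_b|$. The kernel $K(x,x')=\langle a_x,a_{x'}\rangle$ defines a nonnegative trace class operator $K$ on $L^2(\mu)$, with eigenvalues $\lambda_1,\lambda_2,\dots$

**Theorem 6.** *Let $b$ be regular. Then $b\in\mathcal G$, $C_b=\emptyset$, and $\mathcal L_b$ is the law (3). Equivalently, it is the determinantal process on $(\Gamma,\mu)$ with kernel $K(I+K)^{-1}$. Its cardinality is distributed as a sum of independent Bernoulli variables with parameters $\lambda_i/(1+\lambda_i)$. The first two statements of Theorem 3, and hence (4), hold as soon as $\sigma_h\to0$ and $\eta_h/\sigma_h\to0$.*

Convergence of sets allows several gray pixels to merge in the limit. The next theorem excludes this for the scheme of [1].

**Theorem 7.** *Let $D=(0,1)^2$ be discretized by the five-point scheme with step $h$, and let $b$ be regular. Take $\sigma_h=h^\theta$ with $0<\theta<1$, and*

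$$\xi=\sum_{m_1,m_2\ge1}q_m\gamma_me_m,\qquad e_m(x)=2\sin(\pi m_1x_1)\sin(\pi m_2x_2).$$

*Here the $\gamma_m$ are independent standard normal variables, $q_m>0$, $\sum q_m^2<\infty$ and $\log(1/q_m)=o(|m|^2)$. Then the counting measure of $S_h(b+\sigma_h\xi)$ converges in law to that of the process (3). In particular,*

$$\mathbb E\,t^{\#S_h(b+\sigma_h\xi)}\longrightarrow\prod_i\frac{1+t\lambda_i}{1+\lambda_i},\qquad0\le t\le1.$$

The hypothesis on $(q_m)$ allows real analytic perturbations.

## 3. Preliminary material

### 3.1. Lipschitz mappings

The following result is due to Aronszajn [2]; see also [4, Chapter 6].

**Theorem 8.** *Let $\Phi:H\to H$ be Lipschitz and let $(e_i)$ be an orthonormal basis. The points where $\Phi$ is not Gâteaux differentiable are covered by Borel sets $N_i$ such that $N_i$ meets each line parallel to $e_i$ in a null set.*

By Fubini's theorem, an admissible element avoids these points almost surely. We also need the weak continuity of minors, due to Morrey, Reshetnyak and Ball; see [3].

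**Theorem 9.** *If uniformly Lipschitz maps $\Phi_h:\mathbb R^m\to\mathbb R^m$ converge pointwise to $\Phi$, then each minor of $D\Phi_h$ converges weakly-$*$ in $L^\infty(\mathbb R^m)$ to the corresponding minor of $D\Phi$.*

### 3.2. Determinants and point processes

Let $\Pi_m$ be the projection onto the first $m$ vectors of an orthonormal basis. For a trace class operator $X$, with trace norm $\|X\|_1$, we have

$$|\det(I+X)|\le e^{\|X\|_1},\qquad \det(I+\Pi_mX\Pi_m)\to\det(I+X).$$

By Lidskii's theorem, $\det(I+X)$ is the product of the numbers $1+\lambda$ over the eigenvalues of $X$, counted with algebraic multiplicity. We refer to [19].

A locally finite random set $\Xi$ is determinantal with kernel $k$ and reference measure $\rho$ if its factorial moment measures are $\det(k(x_i,x_j))_{i,j\le m}\,\rho^{\otimes m}$; see [11, 13]. Suppose that the number of points in each compact set has all exponential moments. Then this property is equivalent to

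$$\mathbb E\prod_{x\in\Xi}(1+f(x))=\sum_{m\ge0}\frac1{m!}\int\det(k(x_i,x_j))\prod_{i=1}^mf(x_i)\,d\rho(x_i) \tag{5}$$

for all smooth compactly supported $f$. The left-hand side of (5) determines the law of $\Xi$.

### 3.3. Two compact spaces

The closed subsets of $D$ form a compact metrizable space for the Fell topology. In it, $S_h\to S$ means that each point of $S$ is a limit of points of $S_h$, and that each compact subset of $D\setminus S$ eventually misses $S_h$. The self-adjoint operators with $0\le P\le I$ form a compact metrizable space for the weak operator topology.

## 4. Analysis in function spaces

### 4.1. Localization

The definition of $M_f$ gives $E^{-1}M_f^*v=fE^{-1}v$. Therefore

$$M_fa_x=f(x)a_x. \tag{6}$$

**Lemma 10.** *Suppose that $v\in H$ is harmonic in a neighborhood of $\operatorname{supp}f$, except possibly on a finite set $Z$. Then $M_fv\in\operatorname{span}\{a_x:x\in Z\}$.*

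*Proof.* If $Z=\emptyset$, then $\langle v,\Delta(fE^{-1}w)\rangle=0$ for all $w\in H$, because $fE^{-1}w$ belongs to $H^2$ and is supported in $\operatorname{supp}f$. Hence $M_fv=0$.

In general, near $x\in Z$ the distribution $\Delta v$ is supported at $x$ and belongs to $H^{-2}$. Its Fourier transform is a polynomial $p$ with $\int|p(\zeta)|^2(1+|\zeta|^2)^{-2}d\zeta<\infty$. Since $d\ge2$, $p$ is constant. Thus $v-\sum_{x\in Z}c_xa_x$ is harmonic near $\operatorname{supp}f$ for suitable $c_x$. We conclude by the first case and (6). □

### 4.2. The minors determine the law

This is the main step of the paper.

**Proposition 11.** *Let $S$ be a random closed subset of $D$ and $P$ a random self-adjoint operator with $0\le P\le I$. Put $\bar P=\mathbb EP$. Assume that, almost surely,*

$$Pa_x=a_x\quad\forall x\in S,\qquad\qquad Pv\text{ is harmonic in }D\setminus S\quad\forall v\in H. \tag{7}$$

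*Assume also that, for all $m$ and all $v_j,w_i\in H$,*

$$\mathbb E\det\big(\langle Pv_j,w_i\rangle\big)_{i,j\le m}=\det\big(\langle\bar Pv_j,w_i\rangle\big)_{i,j\le m}. \tag{8}$$

*Define $R$, $C$, $k$ as in Section 2, with $\bar P$ in place of $P_b$, and let $U=D\setminus C$. Then $C\subset S$ almost surely, and $S\cap U$ is determinantal with kernel $k$ with respect to its intensity measure $\rho$. For $f\in C_c^\infty(U)$ the operator $M_f\bar P$ is of trace class, and*

$$\int f\,d\rho=\operatorname{tr}(M_f\bar P),\qquad\mathbb E\prod_{x\in S\cap U}(1+f(x))=\det(I+M_f\bar P). \tag{9}$$

*Proof.* Put $Q=I-P$ and $\bar Q=I-\bar P$. The determinant of a matrix with entries $c_{ij}+\langle Pv_j,w_i\rangle$, with deterministic $c_{ij}$, is an affine combination of minors of $(\langle Pv_j,w_i\rangle)$. Hence (8) extends to such matrices, and we use it in this form. The proof has five steps.

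**1. The deterministic part.** If $x\in C$, then $\mathbb E\langle Qa_x,a_x\rangle=0$, so $Pa_x=a_x$ almost surely. Since $a_x$ is not harmonic at $x$, (7) gives $x\in S$ almost surely. Using a countable dense subset of $C$, we obtain $C\subset S$ almost surely.

Conversely, if $x\in S$ almost surely, then $\bar Pa_x=a_x$ and $x\in C$. As $S$ is closed, it follows that

$$\text{each }x\in U\text{ has a neighborhood which misses }S\text{ with positive probability.} \tag{10}$$

**2. Local finiteness in $U$.** Fix $x\in U$. By (10), there is $\chi\in C_c^\infty(U)$, equal to one near $x$, such that $p=\mathbb P(S\cap\operatorname{supp}\chi=\emptyset)>0$. Put

$$Y=M_\chi PM_\chi^*,\qquad \bar Y=\mathbb EY,\qquad c=\|M_\chi\|^{-2}.$$

Then $0\le cY\le I$. By (7) and Lemma 10, $Y=0$ when $S$ misses $\operatorname{supp}\chi$. Therefore (8) yields

$$p\le\mathbb E\det(I-c\Pi_mY\Pi_m)=\det(I-c\Pi_m\bar Y\Pi_m)\le\exp\big(-c\operatorname{tr}\Pi_m\bar Y\Pi_m\big).$$

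Thus $\operatorname{tr}\bar Y<\infty$.

Let $Z$ be a finite subset of $S\cap[\chi=1]$, and let $P_Z$ be the orthogonal projection onto the span of the linearly independent vectors $a_z$, $z\in Z$. We have $P\ge P_Z$ by (7) and $M_\chi P_Z=P_Z$ by (6). Hence $Y\ge P_Z$, and for $t>0$

$$(1+t)^{\#Z}\le\liminf_m\det(I+t\Pi_mY\Pi_m).$$

Taking the supremum over $Z$, then using Fatou's lemma and (8), we find

$$\mathbb E(1+t)^{\#(S\cap[\chi=1])}\le\exp(t\operatorname{tr}\bar Y).$$

By a finite covering and Hölder's inequality, the number of points of $S$ in any compact subset of $U$ has all exponential moments. In particular, $\rho$ is a Radon measure on $U$.

**3. The generating functional.** Fix $f\in C_c^\infty(U)$ and put $Z=S\cap\operatorname{supp}f$. By (7), Step 2 and Lemma 10, the range of $M_fP$ lies in $\operatorname{span}\{a_x:x\in Z\}$. On this space $M_fPa_x=f(x)a_x$. Consequently

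$$QM_fP=0,\qquad\operatorname{tr}(M_fP)=\sum_{x\in Z}f(x),\qquad\det(I+M_fP)=\prod_{x\in Z}(1+f(x)), \tag{11}$$

and $\|M_fP\|_1\le\|M_f\|\,\#Z$. This bound is integrable. Thus $M_f\bar P$ is of trace class and the first identity of (9) holds. By (8),

$$\mathbb E\det(I+\Pi_mM_fP\Pi_m)=\det(I+\Pi_mM_f\bar P\Pi_m).$$

The integrand is bounded by $\exp(\|M_f\|\#Z)$. Letting $m\to\infty$ gives the second identity of (9).

**4. A rank one identity.** Let $\mathbb E_x$ denote the Palm expectation, defined for $\rho$-almost every $x$ by the disintegration

$$\mathbb E\sum_{x\in S\cap U}\Psi(x,P)=\int_U\mathbb E_x\Psi(x,P)\,d\rho(x).$$

By (7), $Qa_x=0$ almost surely under $\mathbb E_x$. The self-adjoint operator $B_x=\bar Q-\mathbb E_xQ$ therefore satisfies $B_xa_x=\bar Qa_x$.

Fix $v_1,\dots,v_m,w_1,\dots,w_m\in H$, and write $[X]=(\langle Xv_j,w_l\rangle)_{l,j}$ for an operator $X$. For a vector $e_i$ of an orthonormal basis, consider the bordered determinant

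$$\det\begin{pmatrix}\langle M_fPe_i,e_i\rangle&(\langle M_fPv_j,e_i\rangle)_j\\ (\langle Qe_i,w_l\rangle)_l&[Q]\end{pmatrix}.$$

By (8), its expectation is obtained on replacing $P$ by $\bar P$. Its sum over $i$ equals

$$\operatorname{tr}(M_fP)\det[Q]-\operatorname{tr}\big(\operatorname{adj}[Q]\,[QM_fP]\big).$$

The sum of the absolute values is bounded by a constant times $1+\|M_fP\|_1$, so summation and expectation commute. In view of (11), we obtain

$$\int f(x)\,\mathbb E_x\det[Q]\,d\rho(x)=\det[\bar Q]\int f\,d\rho-\operatorname{tr}\big(\operatorname{adj}[\bar Q]\,[\bar QM_f\bar P]\big). \tag{12}$$

For $m=1$ this reads

$$\bar QM_f\bar P=\int f(x)B_x\,d\rho(x). \tag{13}$$

Insert (13) into (12) with $m=2$. Since $f$ is arbitrary,

$$\mathbb E_x\det[Q]=\det[\bar Q]-\operatorname{tr}\big(\operatorname{adj}[\bar Q]\,[B_x]\big)$$

for $\rho$-almost every $x$. By separability and continuity, the exceptional set can be chosen independently of the four vectors. We may thus take $v_1=w_1=a_x$ and $v_2=w_2=v$. The left-hand side vanishes. As $B_xa_x=\bar Qa_x$, the right-hand side equals

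$$\langle\bar Qa_x,v\rangle^2-R(x,x)\langle B_xv,v\rangle.$$

By polarization,

$$B_x=\frac{\bar Qa_x\otimes\bar Qa_x}{R(x,x)}. \tag{14}$$

**5. The kernel.** Put

$$J=\bar Q^{1/2},\qquad n_x=\frac{Ja_x}{\|Ja_x\|},\qquad X=M_f\bar P,\qquad W=\int f(x)\,n_x\otimes n_x\,d\rho(x).$$

The operator $W$ is self-adjoint and of trace class. By (13) and (14), $J^2X=JWJ$. The ranges of $JX$ and $WJ$ lie in $(\ker J)^\perp$, where $J$ is injective. Hence

$$JX=WJ,\qquad X^*J=JW. \tag{15}$$

If $v\in\ker J$, then $Pv=v$ almost surely. By (7) and (10), $v$ is harmonic in $U$, so $Xv=M_fv=0$. It follows that $J$ is injective on each generalized eigenspace of $X$ associated with a nonzero eigenvalue. By (15), it maps this space into the corresponding eigenspace of $W$.

In the other direction, the eigenspaces of $W$ for nonzero eigenvalues lie in $(\ker J)^\perp$. By (15), $J$ maps them injectively into eigenspaces of $X^*$. Thus $X$ and $W$ have the same nonzero eigenvalues with the same algebraic multiplicities, and $\det(I+X)=\det(I+W)$.

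Since $\langle n_x,n_{x'}\rangle=k(x,x')$, the Fredholm expansion of $\det(I+W)$ is the right-hand side of (5). Together with (9), this completes the proof. □

### 4.3. The derivative at a regular target

Derivatives of the following type are known for bang-bang problems [6, 21]. We include a proof because we need a quantitative remainder for perturbations in $L^2(D)$.

**Lemma 12.** *Let $b$ be regular and put $T=\int_\Gamma a_x\otimes a_x\,d\mu(x)$. Then $P_b=T(I+T)^{-1}$ and*

$$\|y(b+v)-y(b)-P_bv\|\le C\|v\|^{1+\alpha}\qquad\forall v\in H.$$

*Proof.* As $y$ is Lipschitz, it suffices to consider small $v$. Put $z=y(b+v)-y(b)$ and $w=g_{b+v}-g_b=E^{-1}(z-v)$. Then $\tau:=\|w\|_{C^{0,\alpha}}\le C\|v\|$, and the two optimal controls coincide outside $[|g_b|\le\tau]$.

Cover $\Gamma$ by finitely many $C^{1,\alpha}$ charts $(s,t)$ with $t=g_b$, and take a smooth partition of unity. In each chart the volume element is $\omega(s,t)\,ds\,dt$, where $\omega$ is $\alpha$-Hölder continuous and $\omega(s,0)\,ds=d\mu$.

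For $|t|\le\tau$ we have $|w(s,t)-w(s,0)|\le C\tau^{1+\alpha}$. By (2), $u(b+v)$ therefore equals the characteristic function of $[t<-w(s,0)]$, except on a $t$-interval of length $C\tau^{1+\alpha}$. The control $u(b)$ is the characteristic function of $[t<0]$. In the same range of $t$, the Green function, $\omega$ and the partition of unity differ from their values at $t=0$ by $O(\tau^\alpha)$. Integrating in $t$ gives

$$z=\int_D\big(u(b+v)-u(b)\big)(x)\,a_x\,dx=-\int_\Gamma w(x)a_x\,d\mu(x)+O(\tau^{1+\alpha}).$$

The last integral equals $T(z-v)$. Hence $(I+T)z=Tv+O(\|v\|^{1+\alpha})$. □

## 5. Finite dimensional version

We extend $u_h(b)$ to $D$ as a piecewise constant function. Outside the cells we give it the value 1 if $\nu<0$ and the value 0 otherwise. With

$$g_h(z)=\nu+\langle a^h(z),y_h(b)-b\rangle,$$

the discrete optimality conditions read $0\le u_h\le1$ and $u_h|g_h|+\min(0,g_h)=0$ in $D$. Like $y$, the map $y_h$ is 1-Lipschitz.

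**Lemma 13.** *Outside a finite union of closed affine hyperplanes, $y_h$ is differentiable and $Dy_h(b)$ is the orthogonal projection onto $\operatorname{span}\{a_x^h:x\in S_h(b)\}$.*

*Proof.* Fix the set $Z$ of nodes at which $g_h=0$, together with the binary values of $u_h$ at the other nodes. There are finitely many such choices. The Gram matrix of $(a_x^h)_{x\in Z}$ is invertible, so the equations $g_h|_Z=0$ determine $u_h|_Z$ as a surjective affine function of $b$. For $x\in Z$, each of the conditions $(u_h)_x=0$ and $(u_h)_x=1$ thus defines a hyperplane.

Outside all these hyperplanes we have $Z=S_h(b)$. The remaining inequalities are strict, so the same affine formula gives the solution for nearby targets. A variation $v$ of $b$ then produces a variation $z$ of the state which lies in the stated span, with $z-v$ orthogonal to that span. □

An admissible element belongs to a given hyperplane with probability zero, as one sees by conditioning on all coordinates but one.

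The next estimate follows the argument of [7].

**Lemma 14.** *For small $h$ and all $b\in H$,*

$$\|y_h(b)-y(b)\|\le C(1+\|b\|)\,\eta_h^{1/2}.$$

*If $b$ is regular, then for all $v\in H$, with a constant depending on $b$,*

$$\|y_h(b+v)-y(b+v)\|\le C(1+\|v\|)\big(\eta_h+(\eta_h\|v\|)^{1/2}\big).$$

*Proof.* Let $(u,y,g)$ and $(u_h,y_h,g_h)$ correspond to the same target $b'$, and put $\varepsilon=\|y_h-y\|$. The optimality conditions imply $\int_D(g_h-g)(u_h-u)\le0$. Moreover,

$$(g_h-g)(z)=\langle a^h(z),y_h-y\rangle+\langle a^h(z)-a_z,y-b'\rangle. \tag{16}$$

Since $\|\int_Du\,a^h-y\|\le|D|\eta_h$, we deduce

$$\varepsilon^2\le|D|\eta_h\varepsilon+\eta_h\|y-b'\|\,\|u_h-u\|_{L^1}. \tag{17}$$

The states are bounded and $\|u_h-u\|_{L^1}\le|D|$, which proves the first estimate.

Now let $b'=b+v$ with $b$ regular. By (16) and the Lipschitz continuity of $y$, both $g$ and $g_h$ are uniformly within $C(\|v\|+\varepsilon+\eta_h)$ of $g_b$. Regularity gives $|[|g_b|\le t]|\le Ct$ for all $t>0$. Hence $\|u_h-u\|_{L^1}\le C(\|v\|+\varepsilon+\eta_h)$. Inserting this into (17) gives the second estimate. □

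*Proof of Theorem 3.* A discretization always exists, so the assertions on $P_b$, $\rho_b$ and $\Xi_b$ can be proved together with the first statement.

**1.** Put

$$\Phi_h(v)=\frac{y_h(b+\sigma_hv)-y(b)}{\sigma_h}.$$

These maps are 1-Lipschitz. By Lemma 14 and Gâteaux differentiability,

$$\Phi_h(v)\to P_bv\qquad\forall v\in H. \tag{18}$$

Write $S_h=S_h(b+\sigma_h\xi)$ and $P_h=D\Phi_h(\xi)$. By Lemma 13, $P_h$ is almost surely the projection onto the span of the $a^h_x$, $x\in S_h$.

Consider a minor of the matrix of $P_h$ in the basis of Definition 2, involving indices at most $m$. Condition on the coordinates of $\xi$ of index larger than $m$, and apply Theorem 9 to $\Pi_m\Phi_h$ as a function of the first $m$ coordinates. These coordinates have a density in $L^1(\mathbb R^m)$. The conditional expectation of the minor therefore converges to the corresponding minor of $P_b$. By bounded convergence, so does its expectation.

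By Section 3.3, every subsequence of $(S_h,P_h)$ has a further subsequence converging in law to some pair $(S,P)$. Minors are continuous for the weak operator topology. Hence $\mathbb EP=P_b$, and (8) holds for basis vectors. It extends to all vectors by multilinearity and continuity.

To check (7), we may assume almost sure convergence, by Skorokhod's theorem. If $x\in S$, choose $x_h\in S_h$ with $x_h\to x$. Then $a^h_{x_h}\to a_x$ strongly and $P_ha^h_{x_h}=a^h_{x_h}$, so $Pa_x=a_x$. If $\varphi\in C_c^\infty(D\setminus S)$, then $S_h$ eventually misses a compact neighborhood of $\operatorname{supp}\varphi$. The vectors $v_h$ of Definition 1 satisfy $P_hv_h=0$, so $P\Delta\varphi=0$. As $P$ is self-adjoint, its range consists of functions harmonic in $D\setminus S$.

Proposition 11 now proves the assertions on $\rho_b$ and $\Xi_b$, and shows that $S$ has law $\mathcal L_b$. Thus the whole sequence converges.

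**2.** Let $\nu\ne0$. At a gray node $x$ we have $g_h(x)=0$, and hence

$$|\nu|\le\big(C\operatorname{dist}(x,\partial D)^\alpha+\eta_h\big)\big(C+\|b+\sigma_h\xi\|\big).$$

With probability tending to one, $S_h$ is therefore contained in a fixed compact set $D'\subset D$. On closed subsets of $D'$, the Fell and Hausdorff topologies coincide. In particular, $\mathbb P(S_h=\emptyset)\to\mathbb P(S=\emptyset)$. Since $P_h=0$ when $S_h=\emptyset$, we also have $P=0$ almost surely on $[S=\emptyset]$.

On $[S\ne\emptyset]$ the operator $P$ has the eigenvalue one, so $\det(I-\Pi_mP\Pi_m)\to0$. By (8),

$$\mathbb P(S=\emptyset)=\lim_m\det(I-\Pi_mP_b\Pi_m)=\det(I-P_b).$$

**3.** Repeat the first argument with $\Phi_h=y_h$, which converges pointwise to $y$, and multiply the minors by a bounded continuous function $\psi(\xi)$. Every subsequential limit $(\xi,S,P)$ satisfies (7), and

$$\mathbb E\big[\psi(\xi)\,\mathfrak m(P)\big]=\mathbb E\big[\psi(\xi)\,\mathfrak m(P_\xi)\big]$$

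for each minor $\mathfrak m$ in the chosen basis. There are countably many such minors. For almost every value of $\xi$, the conditional law of $(S,P)$ thus satisfies the hypotheses of Proposition 11 with $\bar P=P_\xi$. This identifies the limit. □

*Proof of Corollary 4.* Let $(\psi_r)$ be a dense sequence of continuous functions on the space of closed subsets of $D$. By the third statement of Theorem 3, the bounded variables

$$Z_h^r=\psi_r(S_h(\xi))-\int\psi_r\,d\mathcal L_\xi$$

converge weakly to zero in $L^2$ of the law of $\xi$. Choose $h_i$ inductively so that $|\mathbb EZ^r_{h_i}Z^r_{h_l}|\le2^{-i}$ for all $r,l<i$. For fixed $r$, the second moment of $n^{-1}\sum_{i\le n}Z^r_{h_i}$ is then $O(1/n)$. By the Borel–Cantelli lemma, these means tend to zero almost surely along the perfect squares. Boundedness extends the convergence to all $n$. □

*Proof of Theorem 6.* By Lemma 12, $b\in\mathcal G$ and $I-P_b=(I+T)^{-1}$. Hence $C_b=\emptyset$. For $\eta_h\le\sigma_h\le1$, Lemmas 12 and 14 give

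$$\|\Phi_h(v)-P_bv\|\le C\big(\sigma_h^\alpha+(\eta_h/\sigma_h)^{1/2}\big)(1+\|v\|)^2. \tag{19}$$

This implies (18), which was the only use of the lower bound on $\sigma_h$ in the proof of Theorem 3.

Define $V:L^2(\mu)\to H$ by $V\varphi=\int\varphi(x)a_x\,d\mu(x)$. Then

$$T=VV^*,\qquad K=V^*V,\qquad P_b=V(I+K)^{-1}V^*,\qquad M_fV=Vf,$$

where the last identity follows from (6). By (9), the limit set satisfies

$$\mathbb E\prod_{x\in S}(1+f(x))=\det\big(I+f(I+K)^{-1}K\big)=\frac{\det(I+(1+f)K)}{\det(I+K)}.$$

Expanding the numerator shows that this is the generating functional of (3). Taking $f=t-1$ on $\Gamma$ gives $\mathbb Et^{\#S}=\prod_i(1+t\lambda_i)/(1+\lambda_i)$. □

## 6. The five-point scheme

Let $D=(0,1)^2$ and $h=1/n$. We take for $X_h$ the interior grid nodes and for $T_x$ the square of side $h$ centered at $x$. Let $E_h$ be the five-point Laplacian, and let $\iota$ extend nodal values by constants on the cells and by zero elsewhere. We put $a_x^h=\iota E_h^{-1}(h^{-2}\mathbf 1_x)$. Up to an additive constant in the cost, this gives the discrete problem of [1], with the cell averages of $b$ as data.

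### 6.1. Consistency and locality

For $1\le m_1,m_2<n$, the functions $\iota e_m$ are orthonormal. The nodal values of $e_m$ form an eigenvector of $E_h$, whose eigenvalue $\Lambda_m^h$ is comparable to $\Lambda_m=\pi^2|m|^2$ and satisfies $|1/\Lambda^h_m-1/\Lambda_m|\le Ch^2$. The mean of $e_m$ over $T_x$ is $c_me_m(x)$, where

$$c_m=\prod_{i=1}^2\frac{\sin(\pi m_ih/2)}{\pi m_ih/2}\in[4/\pi^2,1].$$

For these indices we therefore have $\langle\iota e_m,e_{m'}\rangle=c_m\delta_{mm'}$, and

$$a_x^h=\sum_{m_1,m_2<n}\frac{e_m(x)}{\Lambda^h_m}\,\iota e_m,\qquad\langle a_x^h,e_m\rangle=\frac{c_me_m(x)}{\Lambda_m^h}. \tag{20}$$

With $r=|x-x'|$, this yields

$$\|a_x^h-a^h_{x'}\|^2\le C\sum_m|m|^{-4}\min(1,|m|^2r^2)\le Cr^2\log(2/r). \tag{21}$$

The same bound holds for $a_x=\sum_me_m(x)e_m/\Lambda_m$, for all points of $\bar D$.

We compare the expansions of $a_x$ and $a_x^h$. Discarding the modes with $\max(m_1,m_2)\ge n$ costs $O(h)$ in norm. So does replacing $\Lambda_m$ by $\Lambda_m^h$. Replacing $e_m$ by $\iota e_m$ costs at most

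$$C\Big(\sum_{m_1,m_2<n}(1-c_m)\Lambda_m^{-2}\Big)^{1/2}\le Ch|\log h|^{1/2}.$$

Together with the continuous version of (21), this gives $\eta_h\le Ch|\log h|^{1/2}$. Locality holds with $v_h=\iota E_h\varphi$, because $\langle a_x^h,v_h\rangle=\varphi(x)$.

### 6.2. Gray pixels do not merge

*Proof of Theorem 7.* We keep the notation $\Phi_h$, $S_h$, $P_h$, $D'$ of Section 5. By Theorem 6, the sets $S_h$ converge in law for the Hausdorff topology. On sets whose points are separated by a fixed distance, Hausdorff convergence implies convergence of the counting measures. It thus suffices to prove

$$\lim_{\delta\to0}\limsup_{h\to0}\mathbb P\big(\exists x,x'\in S_h\cap D':\ 0<|x-x'|\le\delta\big)=0. \tag{22}$$

For $\ell$ a power of two, put

$$\mathcal B_\ell=\{m:\ell<m_1,m_2\le2\ell\},\qquad\tau_\ell=\sum_{m\in\mathcal B_\ell}\langle P_he_m,e_m\rangle.$$

**1. An upper bound in the mean.** Gaussian integration by parts gives

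$$q_m\,\mathbb E\langle(P_h-P_b)e_m,e_m\rangle=\mathbb E\big[\gamma_m\langle\Phi_h(\xi)-P_b\xi,e_m\rangle\big].$$

By (19), the right-hand side is $O(h^\kappa)$ for some $\kappa>0$, uniformly in $m$. Also $\langle P_be_m,e_m\rangle\le\langle Te_m,e_m\rangle\le C|m|^{-4}$. Hence

$$\mathbb E\tau_\ell\le C\ell^{-2}+Ch^\kappa\sum_{m\in\mathcal B_\ell}q_m^{-1}.$$

Since $\log(1/q_m)=o(|m|^2)$, for small $h$ we can choose powers of two $\ell_h\le|\log h|$ such that

$$\ell_h^2/|\log h|\to\infty,\qquad q_m^{-1}\le h^{-\kappa/2}\quad\text{for }m_1,m_2\le2\ell_h.$$

With this choice,

$$\mathbb E\tau_\ell\le C\ell^{-2}\qquad\text{for all }\ell\le\ell_h. \tag{23}$$

**2. A lower bound for a close pair.** Uniformly for $x\in D'$, summation by parts gives $\sum_{\ell<p\le2\ell}p^se^{2\pi\mathrm ipx_i}=O(\ell^s)$ for $s=0,1,2$. It follows that

$$\sum_{m\in\mathcal B_\ell}\nabla e_m(x)\otimes\nabla e_m(x)=\frac{7\pi^2}3\,\ell^4I+O(\ell^3).$$

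By Taylor's formula, for large $\ell$ and $r=|x-x'|$,

$$\sum_{m\in\mathcal B_\ell}|e_m(x)-e_m(x')|^2\ge c\ell^4r^2-C\ell^6r^4.$$

Thus there are $c_0,\ell_0>0$ such that this sum is at least $c\ell^4r^2/2$ whenever $\ell\ge\ell_0$ and $r\le c_0/\ell$.

Suppose that $x,x'\in S_h\cap D'$ are distinct, with $r\le c_0/\ell$ and $\ell_0\le\ell\le\ell_h$. The vector $w=a_x^h-a_{x'}^h$ belongs to the range of $P_h$. By (20) and (21),

$$\tau_\ell\ge\sum_{m\in\mathcal B_\ell}\frac{\langle w,e_m\rangle^2}{\|w\|^2}\ge\frac c{\log(2/r)}. \tag{24}$$

**3. Conclusion.** We combine (23), (24) and Markov's inequality. For $\ell_0\le\ell\le\ell_h$, the probability of a pair with $c_0/(2\ell)<r\le c_0/\ell$ is at most $C\ell^{-2}\log\ell$. Distinct nodes satisfy $r\ge h$, so the probability of a pair with $r\le c_0/\ell_h$ is at most $C\ell_h^{-2}|\log h|$, which tends to zero.

Let $L\ge\ell_0$ be a power of two. Summing over the powers of two between $L$ and $\ell_h$ bounds the upper limit in (22), for $\delta=c_0/L$, by $CL^{-2}\log L$. This proves (22). □

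## 7. An example and concluding remarks

### 7.1. Example

Every smooth shape compactly contained in $D$ is the optimum for a regular target. Take $\nu>0$ and a smooth function $g$ which equals $\nu$ near $\partial D$, is negative exactly on the shape, and has zero as a regular value. Then $b=E^{-1}\chi_{[g<0]}+\Delta g$ satisfies (2) with $g_b=g$.

Suppose that $D$ is the unit disk, $\Gamma$ is the centered circle of radius $r$, and $|\nabla g|=\beta$ on $\Gamma$. The eigenfunctions of $K$ are the Fourier modes. Solving the Poisson equation mode by mode gives, for $m\in\mathbb Z$,

$$\lambda_m=\frac1{\beta r}\int_0^1v_m(t)^2\,t\,dt,$$

where

$$v_0(t)=-r\log\max(t,r),\qquad v_m(t)=\frac r{2|m|}\Big(\min\big(\tfrac tr,\tfrac rt\big)^{|m|}-(tr)^{|m|}\Big)\quad(m\ne0).$$

Thus $\lambda_m\sim r^3/(4\beta|m|^3)$ as $|m|\to\infty$. The mean number of points of the limit process is $\sum_m\lambda_m/(1+\lambda_m)$, which is of order $\beta^{-1/3}$ as $\beta\to0$. This quantifies how gray points multiply as one approaches a vanishing topological derivative, the situation of the second example of [1].

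### 7.2. Concluding remarks

It is observed in [1, Section 4.1] that the unregularized Newton matrix at a discrete solution is nonsingular when the discrete topological derivative vanishes at no node. By the proof of Lemma 13, this event almost surely coincides with $S_h=\emptyset$. In the setting of Theorem 6, its limiting probability is therefore $1/\det(I+K)$. This is also the limiting probability that the discrete binary problem has no integrality gap.

The proofs use randomness in infinitely many directions of the target. They give no limit law for an arbitrary prescribed, unperturbed target, nor for a perturbation of $\nu$ alone. They also use the convexity of the relaxed problem, and do not cover controls acting in the coefficients of the state equation.

## References

[1] S. Amstutz. A semismooth Newton method for topology optimization. *Nonlinear Anal.*, 73:1585–1595, 2010.

[2] N. Aronszajn. Differentiability of Lipschitzian mappings between Banach spaces. *Studia Math.*, 57:147–190, 1976.

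[3] J. M. Ball. Convexity conditions and existence theorems in nonlinear elasticity. *Arch. Rational Mech. Anal.*, 63:337–403, 1977.

[4] Y. Benyamini and J. Lindenstrauss. *Geometric Nonlinear Functional Analysis*, vol. 1. AMS, 2000.

[5] S. Borst, D. Dadush, S. Huiberts, and S. Tiwari. On the integrality gap of binary integer programs with Gaussian data. arXiv:2012.08346.

[6] C. Christof and G. Wachsmuth. Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators. *Appl. Math. Optim.*, 81:23–62, 2020.

[7] K. Deckelnick and M. Hinze. A note on the approximation of elliptic control problems with bang-bang controls. *Comput. Optim. Appl.*, 51:931–939, 2012.

[8] M. Dereziński, F. Liang, and M. W. Mahoney. Exact expressions for double descent and implicit regularization via surrogate random design. In *NeurIPS*, 2020.

[9] S. S. Dey, Y. Dubey, and M. Molinaro. Branch-and-bound solves random binary IPs in polytime. arXiv:2007.15192.

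[10] G. Gautier, R. Bardenet, and M. Valko. Zonotope hit-and-run for efficient sampling from projection DPPs. In *ICML*, 2017.

[11] J. B. Hough, M. Krishnapur, Y. Peres, and B. Virág. Determinantal processes and independence. *Probab. Surv.*, 3:206–229, 2006.

[12] R. Lyons. Determinantal probability measures. *Publ. Math. IHÉS*, 98:167–212, 2003.

[13] O. Macchi. The coincidence approach to stochastic point processes. *Adv. Appl. Probab.*, 7:83–122, 1975.

[14] P. Major. Poisson law for the number of lattice points in a random strip with finite area. *Probab. Theory Related Fields*, 92:423–464, 1992.

[15] P. Manns and C. Kirches. Multidimensional sum-up rounding for elliptic control systems. *SIAM J. Numer. Anal.*, 58:3427–3447, 2020.

[16] M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Ann. Statist.*, 28:1083–1104, 2000.

[17] C. Poon and G. Peyré. Degrees of freedom for off-the-grid sparse estimation. *Bernoulli*, 28, 2022.

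[18] M. Sharma, M. Hahn, S. Leyffer, L. Ruthotto, and B. van Bloemen Waanders. Inversion of convection–diffusion equation with discrete sources. *Optim. Eng.*, doi:10.1007/s11081-020-09536-5.

[19] B. Simon. *Trace Ideals and Their Applications*, 2nd ed. AMS, 2005.

[20] Ya. G. Sinai. Poisson distribution in a geometric problem. *Adv. Soviet Math.*, 3:199–214, 1991.

[21] D. Wachsmuth and G. Wachsmuth. Continuous differentiability of the signum function and Newton's method for bang-bang control. arXiv:2509.24829.
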